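# Label Noise: Memorize or Linearize

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier fit to label-free features, with no regard for label noise, is hard to beat in practice. We prove that this pipeline can replace every learner that is immune to heavy noise without memorizing its labels. Let $\kappa$ be the relative signal strength. Our learners have unlimited computation and free access to all training inputs, and make $p$ passes over the labels with $S$ bits of state. Suppose such a learner is immune with polynomially many samples and $pS\le\kappa^{-2+\Omega(1)}$. Then its target class is approximately linear in polynomially many features, which an explicit procedure builds without any training label. If the learner is agnostic, a convex, noise-ignorant probe on these features succeeds at every symmetric noise rate below the statistical threshold. The exponent $2$ is sharp. The main tool is a new theorem on bounded independence plus noise, whose error depends on the number of memory bits and not on the number of states.

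## 1 Introduction

In classification with label noise, a learner sees pairs $(X,\widetilde Y)$ and is judged on predicting a clean label $Y\in\{1,\dots,K\}$. Zhu, Zhang, Gangrade and Scott (2024) measure the difficulty of this problem by a relative signal strength $\kappa$. They show that noise-ignorant empirical risk minimization (NI-ERM) is nearly minimax optimal, with a sample size of order $\kappa^{-2}$.

Their theory treats all hypothesis classes alike, but their successful method is specific. It extracts features without labels and then fits a linear classifier by NI-ERM, a pipeline they call FE+NI-ERM. In their experiments, fine-tuning the features helps when labels are clean and usually hurts when they are noisy. This leaves a basic question: what is lost by keeping the labels away from the representation?

We show that under heavy noise only polynomial factors are lost, unless the competing learner can retain about $\kappa^{-2}$ bits of label information. That is the scale at which it could store the labels of a whole training set. For agnostic learning this gives a dichotomy. The label memory needed for immunity grows either as $\kappa^{-2+o(1)}$ or at most logarithmically in $1/\kappa$, and in the second case FE+NI-ERM attains it. We make no assumption on the input distribution, the architecture or the training rule.

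## 2 Literature review

The robustness of self-supervised features was observed by Ghosh and Lan (2021), and Xue et al. (2022) explain it under a model of the data. We ask the converse question of when such features must exist. Common convex losses can fail under symmetric noise (Long and Servedio, 2010). Our probe uses the linear loss of van Rooyen et al. (2015).

For statistical query (SQ) algorithms (Kearns, 1998), learnability is governed by nearly orthogonal families (Blum et al., 1994; Szörényi, 2009; Feldman, 2012). Agnostic SQ learning is tied to $L^1$ approximation (Dachman-Soled et al., 2015; Diakonikolas et al., 2021). Our passage from near-orthogonality to linear approximation follows this line. Stochastic gradient descent, however, can be stronger than SQ (Abbe et al., 2021), and learned features can beat all fixed ones (Barzilai, 2026).

Memory lower bounds reach beyond SQ. Raz (2016) proved that parities on $d$ bits need memory $\Omega(d^2)$ or exponentially many samples, and Gonen et al. (2020) related memory to SQ dimension. Under noise, Garg et al. (2021) obtained $\Omega(d^2/\kappa)$, recently improved to the optimal $\Omega(d^2/\kappa^2)$ (arXiv:2612.49123; arXiv:2612.50783). Multiple passes are treated by Garg et al. (2019), Lyu et al. (2023) and arXiv:2612.46031. These results charge the learner for remembering its *inputs*, which excludes unrestricted self-supervised training on the sample. They do not carry over to our model, where $O(d/\kappa^2)$ bits suffice for parities.

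Closest to our technique is the study of bounded independence plus noise (Haramaty et al., 2018; Lee, 2019). We adapt a decomposition of Forbes and Kelley (2018). Their error bound for one-pass programs carries a factor $2^S$, which here would give exponentially many features. We remove this factor and allow polynomially many passes. We also borrow the truncation of likelihoods from Raz (2017) and the parallel simulation of passes from Garg et al. (2019).

## 3 Problem statement

*Notation.* Let $K\ge2$. We write $\Delta^K$ for the simplex, $e_y$ for its vertices and $u$ for its center. Vector norms are Euclidean, and all maps are measurable. Fix a marginal $P_X$ and a class $\mathcal F$ of maps $\mathcal X\to[K]$. A randomized classifier is a map $h:\mathcal X\to\Delta^K$. Its risk under a posterior $\eta$ is
$$R_\eta(h)=1-\mathbb E\langle\eta(X),h(X)\rangle .$$
Training labels follow a noisy posterior $\widetilde\eta$, and $R^*_\eta$ denotes the Bayes risk.

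**Posterior drift.** The relative signal strength (RSS) at $x$ is
$$\min_j\frac{\max_i\widetilde\eta_i(x)-\widetilde\eta_j(x)}{\max_i\eta_i(x)-\eta_j(x)},\qquad 0/0:=\infty .$$
The class $\Pi(\epsilon,\kappa)$ contains the problems whose RSS exceeds $\kappa$ outside a set of mass at most $\epsilon$. For such a problem, Lemma 1 of Zhu et al. (2024) gives
$$R_\eta(h)-R_\eta^*\le\epsilon+\big(R_{\widetilde\eta}(h)-R^*_{\widetilde\eta}\big)/\kappa. \tag{1}$$
This extends to randomized $h$ by averaging.

**Symmetric noise.** Symmetric noise of *strength* $\kappa\in(0,1]$ sets $\widetilde\eta=\kappa\eta+(1-\kappa)u$. Its RSS is $\kappa$ wherever $\eta\ne u$, and its noise rate tends to the threshold $(K-1)/K$ as $\kappa\to0$. It satisfies
$$R_{\widetilde\eta}(h)=\kappa R_\eta(h)+(1-\kappa)(1-1/K). \tag{2}$$

## 4 Label memory

**Definition 1.** An *$(n,p,S)$-learner* is given $P_X$, the inputs $X_1,\dots,X_n$ and random coins, all free of charge. From these it chooses an order for the sample. It then reads the noisy labels $p\ge1$ times in that order, keeping $S\ge1$ bits between consecutive labels. Each update is an arbitrary function of the free information, the time, the state and the current label. The output $\hat h$ is a function of the free information and the final state.

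**Definition 2.** A learner is *$\delta$-immune for $\mathcal F$ at strength $\kappa$* if, under symmetric noise of that strength,
$$\mathbb E R_\eta(\hat h)\le R_\eta(f)+\delta$$
whenever $f\in\mathcal F$ and $f(x)$ is the unique maximizer of $\eta(x)$ for all $x$. It is *agnostically $\delta$-immune* if the inequality holds for all $f\in\mathcal F$ and all $\eta$.

Immunity can also be read in terms of instance-dependent noise. Take the clean label to be $f(X)$, and take $\widetilde\eta(x)$ as the corresponding row of the transition matrix. This is diagonally dominant noise, as in Theorem 4 of Zhu et al. (2024), and its signal may be arbitrarily faint in places. By (2), the definition asks for noisy excess risk at most $\kappa\delta$.

**Example 1.** Pretrain a network of any size on the training inputs, then fine-tune it for $p$ epochs in a fixed order. Robust losses, loss correction and pseudo-labels computed from the current model are all allowed. Here $S$ counts only the trainable weights, the optimizer state and one batch of labels.

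**Example 2.** Fix $K$, and let $\mathcal F$ have Natarajan dimension $d$. By (2) and uniform convergence, NI-ERM over $\mathcal F$ is agnostically $\delta$-immune with $n=\widetilde O(d/(\delta\kappa)^2)$. Storing every label implements it with $p=1$ and $S=O(n)$.

A *feature* is a map $\phi:\mathcal X\to[-1,1]^K$ whose coordinates sum to zero. A list $\phi_1,\dots,\phi_D$ defines scores $g_w=\sum_iw_i\phi_i$. Thus $\arg\max g_w$, with ties going to the smallest label, is a linear classifier on $KD$ real features.

**Definition 3.** A list *separates $f$ up to $\tau$* if $P_X(\arg\max g_w\ne f)\le\tau$ for some $w$. It *represents $f$ up to $\tau$ with norm $W$* if $\mathbb E\|e_{f(X)}-u-g_w(X)\|\le\tau$ for some $w$ with $\|w\|\le W$.

## 5 Upper and lower bounds

All proofs are in the appendix.

### 5.1 Upper bound on the number of features

**Theorem 1 (Memorize or Linearize).** For $\alpha\ge1$ and $\gamma\in(0,1]$ there is $\kappa_0>0$ with the following property. Let $\kappa\le\kappa_0$, put $N=\lceil\kappa^{-500\alpha^2/\gamma}\rceil$, and assume
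$$n\le\kappa^{-\alpha},\qquad \kappa^\alpha\le\delta\le1,\qquad K^2pS\le\kappa^{-2+\gamma}. \tag{3}$$

(a) If some $(n,p,S)$-learner is $\delta$-immune for $\mathcal F$ at strength $\kappa$, then one list of fewer than $N$ features separates every $f\in\mathcal F$ up to $6K\delta$.

(b) If it is agnostically $\delta$-immune, then one list of fewer than $N$ features represents every $f\in\mathcal F$ up to $4K\delta$ with norm $2K^2N$.

Section 7 builds the list from $\mathcal F$ and unlabeled data. The construction never calls the learner, so one extractor competes with all learners satisfying (3).

### 5.2 Risk of FE+NI-ERM

Suppose we have $D$ features and $m$ noisy examples.

- If the list separates every $f\in\mathcal F$ up to $\tau$, let $\hat h$ minimize the empirical 0/1 risk among the classifiers $\arg\max g_w$. Put $\xi=C\sqrt{(D+1)\log(Km)/m}$, with $C$ an absolute constant.
- If it represents every $f\in\mathcal F$ up to $\tau$ with norm $W$, let $\hat w$ solve the convex program
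$$\min_w\ -\frac1m\sum_{t=1}^m[g_w(X_t)]_{\widetilde Y_t}\quad\text{s.t.}\quad\|w\|\le W,\quad\mathbb E\operatorname{dist}\big(u+g_w(X),\Delta^K\big)\le\tau. \tag{4}$$
Let $\hat h(x)$ be the projection of $u+g_{\hat w}(x)$ onto $\Delta^K$, and put $\xi=2W\sqrt{D/m}$.

Neither rule refers to the noise, and the constraints in (4) involve no labels.

**Theorem 2 (Risk of the Probe).** In both cases, for every $\eta$ and symmetric noise of every strength $\kappa'$,
$$\mathbb ER_\eta(\hat h)\le\inf_{f\in\mathcal F}R_\eta(f)+2\tau+\xi/\kappa'.$$
For every problem in $\Pi(\epsilon,\kappa')$ with marginal $P_X$ whose noisy Bayes classifier lies in $\mathcal F$,
$$\mathbb ER_\eta(\hat h)-R^*_\eta\le\epsilon+(2\tau+\xi)/\kappa'.$$

So a small learner that is immune at one strength yields a linear probe that is $O(K\delta)$-immune at all strengths.

To state the dichotomy, fix $K$ and a sequence $(\mathcal F_d,P_{X,d})$, where $\mathcal F_d$ has Natarajan dimension at most $d$. Its *memory exponent* is the infimum of those $\chi\ge0$ for which agnostically $\delta$-immune learners exist, for all $d,\delta,\kappa$, with
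$$n\le\operatorname{poly}(d,1/\delta,1/\kappa),\qquad pS\le\operatorname{poly}(d,1/\delta)\,\kappa^{-\chi}.$$

**Corollary 1 (Dichotomy).** The memory exponent is either $0$ or $2$. It is $0$ if and only if, for all $d$ and $\tau$, some list of $\operatorname{poly}(d,1/\tau)$ features represents $\mathcal F_d$ up to $\tau$ with norm $\operatorname{poly}(d,1/\tau)$. In that case the probe (4) attains it in one pass.

### 5.3 Lower bounds

Three aspects of Theorem 1 are necessary: the exponent $2$, the inclusion of locally faint signals in Definition 2, and the dependence of the features on $P_X$.

**Proposition 1.** Let $K=2$ and $\delta=1/100$, and let $\kappa$ be small.

(i) Some class has an agnostically $\delta$-immune one-pass learner with $n,S=O(\kappa^{-2}\log^2(1/\kappa))$, yet separating it up to $1/8$ takes $\kappa^{-\Omega(\log(1/\kappa))}$ features.

(ii) Another class needs as many features, although a one-pass learner with $n=\widetilde O(\kappa^{-2})$ and $S=\operatorname{polylog}(1/\kappa)$ has expected error at most $\delta$ whenever $Y=f(X)$ with $f\in\mathcal F$ and the RSS is at least $\kappa$ everywhere.

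(iii) For every prime $q$, some class has under every $P_X$ an agnostically $\delta$-immune one-pass learner with $n=O(\kappa^{-2})$ and $S=O(\log(1/\kappa))$, uniformly in $q$. A single list that separates this class up to $1/8$ under every $P_X$ has $\Omega(q)$ features.

## 6 Conditions that hide the labels

Theorem 1 rests on a statement about label sequences alone. For $\omega\in[K]^n$, let $\mathbb P^\omega$ be the law of $\omega$ after independent symmetric noise of strength $\kappa$. Let $\mathbb P^0$ be uniform on $[K]^n$. A random $\omega$ is *$r$-wise uniform* if any $r$ or fewer of its coordinates are jointly uniform.

**Theorem 3 (Bounded Independence plus Heavy Noise).** Let $k\ge1$ be an integer, and suppose
$$\rho:=60kK^2\kappa^2\big(2pS+k\log(2n/\kappa)\big)\le1.$$
Let $V$ be the final state of a deterministic $p$-pass, $S$-bit program on $[K]^n$. There is a function $\beta:[K]^n\to[0,1]$ such that
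$$\mathbb E^\omega\psi(V)\le3\,\mathbb E^0\psi(V)+\beta(\omega)$$
for all $\omega$ and all $[0,1]$-valued $\psi$. Moreover, if $\omega$ is $4k$-wise uniform, then
$$\mathbb E\beta(\omega)\le1134\,pn^3\rho^{k/2}.$$

Under (3), a constant order of independence suffices, even though the program may hold a growing number of labels at once. Nearly orthogonal posteriors generate clean labels that are nearly this independent, which gives the next lemma.

**Lemma 1.** Assume (3) and $\kappa\le\kappa_0$. Let $\eta_1,\dots,\eta_N$ be posteriors with $|\mathbb E\langle\eta_i-u,\eta_j-u\rangle|\le1/N$ for $i\ne j$. Under symmetric noise of strength $\kappa$, no $(n,p,S)$-learner has expected accuracy at least $1/K+\delta$ on all of them.

## 7 Practical implication

The features in Theorem 1 come from distilling candidate functions on unlabeled data. The procedure resembles gradient boosting (Friedman, 2001), with features shared among tasks as in lifelong learning (Balcan et al., 2015). For parts (a) and (b) respectively, use the losses
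$$\ell(g,y)=-\log[\operatorname{softmax}(g)]_y,\qquad \ell(g,y)=\sqrt{\delta^2+\|e_y-u-g\|^2}.$$
Put $\lambda=(KN)^{-2}$ and start from the empty list. Each round takes a *teacher* $f\in\mathcal F$ and does the following.

1. Find $w$ with $\|\nabla J(w)\|\le\lambda$, where $J(w)=\mathbb E\,\ell(g_w(X),f(X))+\lambda\|w\|^2/2$.
2. Form the residual $r(x)=-\nabla_g\ell(g_w(x),f(x))$.
3. Estimate $\mathbb E[r(X)]_{f(X)}$ to within $K\delta/2$. If the estimate exceeds $5K\delta/2$, append $r$ to the list.

Say that a list *serves* $f$ if it meets the relevant conclusion of Theorem 1 for $f$.

**Proposition 2.** Under the hypotheses of Theorem 1, every sequence of teachers causes fewer than $N$ features to be appended. A teacher that causes no addition is served.

In particular, draw teachers independently from any distribution $\pi$ on $\mathcal F$, and stop after a number of rounds uniform in $\{0,\dots,T-1\}$. The expected $\pi$-mass of unserved functions is then below $N/T$.

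The objective $J$ is strongly convex with condition number $\operatorname{poly}(K,N)$. Gradient descent with sample-mean gradients therefore completes a round, with high probability, using $\operatorname{poly}(K,N)$ time, unlabeled points and teacher evaluations.

## 8 Conclusions

Under heavy label noise, an immune learner either retains labels on the scale of a training set or solves a problem that is already linear in label-free features. This gives a converse to the empirical success of FE+NI-ERM.

The result has limits. It concerns models that are small relative to $\kappa^{-2}$, so it does not cover large networks at moderate noise rates. All passes must use the same order. We have not optimized the polynomial, and we do not claim that the 0/1 minimization in case (a) is efficient. Whether existing self-supervised objectives find such features remains open.

## Appendix A: Proofs

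### A.1 Proof of Theorem 3

The density of $\mathbb P^\omega$ with respect to $\mathbb P^0$ is $\prod_t(1+s_t)$, where
$$s_t=\kappa\big(K\mathbf 1\{y_t=\omega_t\}-1\big).$$
Since $\rho\le1$, we have $|s_t|\le1$. Write $s_A=\prod_{t\in A}s_t$ and $\sigma=2pS+k\log(2n/\kappa)\ge2$, so that $\rho=60k\sigma K^2\kappa^2$.

For a function $\mu$ on $[K]^I$, let $\mu^A$ be its Efron–Stein component on $A\subseteq I$ under the uniform law, and let $\mu^{=j}=\sum_{|A|=j}\mu^A$. Then $\mathbb E^0[\mu s_A]=\kappa^{|A|}\mu^A(\omega)$. We use hypercontractivity (O'Donnell, 2014, Chapter 10): if $Q$ has degree at most $j$ and $q\ge2$, then
$$\|Q\|_q\le(Kq)^{j/2}\|Q\|_2. \tag{5}$$

**Step 1: low-degree terms.** For a probability density $\mu$ on $[K]^I$, where $I\subseteq[n]$ is an interval, define
$$Q_j=\kappa^j\mu^{=j}(\omega),\qquad Q_*=\kappa^k\sum_{|A|=k,\ \min I\in A}\mu^A(\omega),$$
$$Z_\mu(\omega)=|Q_*|+\sum_{j=1}^{k-1}|Q_j|\,\mathbf 1\{|Q_j|>2^{-j}\}.$$
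Each nonempty set of size at most $k$ contributes at most $1$, so always $Z_\mu\le(2n)^k$.

**Lemma 2.** If $\mu\le e^\sigma$ and $\omega$ is $4k$-wise uniform, then $\mathbb EZ_\mu(\omega)\le2\rho^{k/2}$.

*Proof.* We have $\|\mu\|_{\sigma/(\sigma-1)}\le\|\mu\|_\infty^{1/\sigma}\le e$. Hölder's inequality and (5) give
$$\|\mu^{=j}\|_2^2=\langle\mu,\mu^{=j}\rangle\le e(K\sigma)^{j/2}\|\mu^{=j}\|_2,$$
so $\|\mu^{=j}\|_2\le e(K\sigma)^{j/2}$.

For $1\le j<k$, let $q=2\lceil k/j\rceil$. Then $q\le2k$ and $2k\le jq\le4k$. Hence $Q_j^q$ has degree at most $4k$ and has the same mean as under the uniform law. By (5) and $8e^2\le60$,
$$\|2^jQ_j\|_q\le e\,(8k\sigma K^2\kappa^2)^{j/2}\le\rho^{j/2}.$$
The $j$-th term of $Z_\mu$ therefore has mean at most $2^{-j}\mathbb E(2^jQ_j)^q\le2^{-j}\rho^k$. Finally, $Q_*^2$ has degree at most $2k$, so orthogonality gives $\mathbb E|Q_*|\le\kappa^k\|\mu^{=k}\|_2\le\rho^{k/2}$. ∎

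**Step 2: one pass.** Fix $\omega$. Consider a one-pass program on the labels in $(a,b]$, with a fixed initial state $c_a$ and later states $c_t$. Define stopped likelihood ratios by
$$\Lambda_a=1,\qquad L_t=\mathbb E^0[\Lambda_t\mid c_t],\qquad\bar\Lambda_t=\Lambda_t\mathbf 1\{L_t\le3\},\qquad\Lambda_{t+1}=\bar\Lambda_t(1+s_{t+1}).$$
We have $\mathbb E^0[\bar\Lambda_t\mid c_t,y_{t+1}]\le3$, and $c_{t+1}$ is a function of $(c_t,y_{t+1})$. Hence $0\le L_t\le6$ for all $t$.

For $a\le t<b$, let $Z_t=Z_\mu(\omega)$, where $\mu$ is the density of uniform labels on $(t,b]$ conditioned to carry $c_t$ to $c_b$.

**Lemma 3.** $\mathbf 1\{L_b>3\}\le7\sum_{t=a}^{b-1}\mathbb E^0[Z_t\mid c_b]$.

*Proof.* Put
$$G_t=\sum_{A\subseteq(t,b],\ |A|<k}s_A,\qquad H_t=\sum_{A\subseteq(t,b],\ |A|=k,\ t+1\in A}s_A.$$
Then $G_b=1$ and $(1+s_{t+1})G_{t+1}=G_t+H_t$. So $\Lambda_{t+1}G_{t+1}=\bar\Lambda_t(G_t+H_t)$, and telescoping yields
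$$\Lambda_b=G_a+\sum_{t=a}^{b-1}\big[\bar\Lambda_tH_t-(\Lambda_t-\bar\Lambda_t)G_t\big]. \tag{6}$$

Given $(c_t,c_b)$, the labels in $(a,t]$ and those in $(t,b]$ are independent. Under this conditioning:

- $\bar\Lambda_t$ has mean in $[0,3]$, and $\Lambda_t-\bar\Lambda_t$ has mean in $[0,6]$.
- $H_t$ has mean $Q_*$.
- $G_t$ has mean $1+\sum_{j=1}^{k-1}Q_j$, which lies in $[-(Z_t-|Q_*|),\,2+Z_t]$.

The $t$-th summand of (6) thus has conditional mean at most $3|Q_*|+6(Z_t-|Q_*|)\le6Z_t$. Conditioning (6) on $c_b$ gives $L_b\le2+7\sum_t\mathbb E^0[Z_t\mid c_b]$, and the claim follows. ∎

**Step 3: many passes.** Let $c_t^j$ be the tuple of states held after label $t$ in passes $1,\dots,j$. Running these passes in parallel defines a one-pass program with at most $2^{pS}$ states. Apply Step 2 to it on every interval $(a,b]$ and from every initial tuple. Denote the resulting quantities, evaluated along the actual execution, by $\Lambda^j_{a,b}$, $\bar\Lambda^j_{a,b}$, $L^j_{a,b}$ and $Z^j_{t,b}$. For $j=0$ or an empty interval, $L=1$.

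Say that $(j,a,b)$ *overflows* if $L^j_{a,b}>3$. Let $\beta(\omega)$ be the $\mathbb P^\omega$-probability that some triple overflows.

We use the following product structure. Fix attainable values of $c^j_0,c^j_a,c^j_b,c^{j-1}_n$. A label sequence produces these values if and only if its segments $(0,a]$, $(a,b]$ and $(b,n]$ respectively carry
$$c^j_0\to c^j_a,\qquad c^j_a\to c^j_b,\qquad c^{j-1}_b\to c^{j-1}_n.$$
Necessity is clear, and sufficiency follows by tracing the execution pass by pass. Given these values, the three segments are therefore independent under $\mathbb P^0$, each being uniform subject to its own constraint.

If nothing overflows, the likelihood ratio equals $\bar\Lambda^p_{0,n}$. Its mean given $(c^p_0,c^p_n)$ is at most $3$, and $c^p_n$ determines $V$. This proves the first inequality of the theorem.

To bound $\beta$, order the triples lexicographically by $(j,b)$. If $(j,a,b)$ is an earliest overflow, then the likelihood ratio equals
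$$\bar\Lambda^j_{0,a}\,\Lambda^j_{a,b}\,\bar\Lambda^{j-1}_{b,n},$$
because every indicator in this product belongs to an earlier triple. By the product structure, its conditional mean is at most $3\cdot6\cdot3=54$. The conditioning also determines $L^j_{a,b}$. Hence
$$\beta(\omega)\le54\sum_{j,a,b}\mathbb P^0(L^j_{a,b}>3)\le54\cdot7\sum_{j,a,b}\ \sum_{t=a}^{b-1}\mathbb E^0Z^j_{t,b}. \tag{7}$$
The second inequality is Lemma 3. It applies because the conditional law of the middle segment is the same as in the one-pass program.

Now average over a $4k$-wise uniform $\omega$. Call a pair of tuples $(c,c')$ *rare* if uniform labels on $(t,b]$ carry $c$ to $c'$ with probability below $e^{-\sigma}$. There are at most $4^{pS}$ pairs, so $(c^j_t,c^j_b)$ is rare with $\mathbb P^0$-probability at most $4^{pS}e^{-\sigma}$. Lemma 2 applies to every other pair. The average of $\mathbb E^0Z^j_{t,b}$ is therefore at most
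$$2\rho^{k/2}+4^{pS}e^{-\sigma}(2n)^k\le2\rho^{k/2}+\kappa^k\le3\rho^{k/2}.$$
The sum in (7) has at most $pn^3$ terms, and $54\cdot7\cdot3=1134$. ∎

### A.2 Proof of Lemma 1

Take $k=\lceil28\alpha/\gamma\rceil\le29\alpha/\gamma$. By (3), if $\kappa_0$ is small enough,
$$\rho\le60k\kappa^\gamma\big(2+k\log(2\kappa^{-\alpha-1})\big)\le\kappa^{\gamma/2}.$$

Let $v_i=\eta_i-u$, and draw $i$ uniformly from $[N]$. The inputs and coins are independent of $i$. Given them, the learner is a deterministic program, and the clean labels $\omega$ have density
$$\mu(\omega)=\frac1N\sum_i\prod_t\big(1+K[v_i(X_t)]_{\omega_t}\big).$$
For $A\ne\emptyset$, averaging over the inputs gives
$$\mathbb E\|\mu^A\|_2^2=\frac1{N^2}\sum_{i,j}\big(K\,\mathbb E\langle v_i,v_j\rangle\big)^{|A|}\le\frac{2K^{|A|}}N.$$
Let $\mu_{\rm low}=\sum_{1\le|A|\le4k}\mu^A$ and $\zeta=\|\mu_{\rm low}\|_\infty$. Since $\|\mu^A\|_\infty\le K^{|A|/2}\|\mu^A\|_2$,
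$$\mathbb E\zeta\le2(nK)^{4k}\sqrt{2/N}.$$

We now pass to exact independence, in the spirit of Alon et al. (2003). The function $\mu'=(\mu-\mu_{\rm low}+\zeta)/(1+\zeta)$ is a $4k$-wise uniform density, in whatever order the learner arranges the coordinates. It satisfies $\mu\le(1+\zeta)\mu'$. Since $\beta\le1$, Theorem 3 gives
$$\mathbb E_{\omega\sim\mu}\beta(\omega)\le1134pn^3\rho^{k/2}+\zeta.$$

The accuracy of a classifier $h$ on $\eta_i$ is $1/K+\mathbb E\langle h,v_i\rangle$. The Gram matrix of the $v_i$ has diagonal entries at most $1$ and other entries at most $1/N$ in absolute value, so its norm is at most $2$. For every fixed $h$ it follows that
$$\frac1N\sum_i|\mathbb E\langle h,v_i\rangle|\le\sqrt{2/N}.$$

For each $i$, apply Theorem 3 with $\psi(V)=|\mathbb E\langle h_V,v_i\rangle|$, where $h_V$ is the output in state $V$. The law of $V$ under $\mathbb P^0$ does not depend on $i$. So the learner's expected accuracy, averaged over $i$, exceeds $1/K$ by at most
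$$1134pn^3\rho^{k/2}+8(nK)^{4k}/\sqrt N.$$
By (3), $pn^3\le\kappa^{-5\alpha}$ and $nK\le\kappa^{-2\alpha}$. Also $\rho^{k/2}\le\kappa^{7\alpha}$. The display is therefore at most $1134\kappa^{2\alpha}+8\kappa^{18\alpha^2/\gamma}$. For small $\kappa_0$, this is less than $\kappa^\alpha\le\delta$. ∎

### A.3 Proof of Proposition 2 and Theorem 1

Write $z=e_f-u-g_w$. The residual is $r=e_f-\operatorname{softmax}(g_w)$ in case (a), and $r=z/\sqrt{\delta^2+\|z\|^2}$ in case (b). In both cases $r$ is a feature.

The function $J$ is $\lambda$-strongly convex, the loss is nonnegative, and $J(0)\le K$. So the minimizer of $J$ has norm at most $\sqrt{2K/\lambda}\le K^2N$, and $w$ lies within distance $1$ of it. In particular, $\|w\|\le2K^2N$. Since $\mathbb E\langle r,\phi_i\rangle=\lambda w_i-\partial_iJ(w)$,
$$|\mathbb E\langle r,\phi_i\rangle|\le\lambda(\|w\|+1)\le\frac2N,\qquad\mathbb E\langle r,g_w\rangle\ge\lambda(\|w\|^2-\|w\|)\ge-\frac\lambda4. \tag{8}$$

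Suppose $r$ is appended. Then $\mathbb E[r]_f>2K\delta$, and $\eta=u+r/K$ is a posterior on which $f$ has accuracy above $1/K+2\delta$. In case (a), $f(x)$ is also the unique maximizer of $\eta(x)$. In either case, the immune learner has expected accuracy at least $1/K+\delta$ on $\eta$. By (8), the centered posteriors of two appended features have correlation at most $2/(K^2N)\le1/N$ in absolute value. Lemma 1 shows that fewer than $N$ features are appended.

Suppose $r$ is not appended, so that $\mathbb E[r]_f\le3K\delta$. In case (a), $[r]_f=1-[\operatorname{softmax}(g_w)]_f$ is nonnegative, and it is at least $1/2$ wherever $\arg\max g_w\ne f$. The error is thus at most $6K\delta$. In case (b),
$$[r]_f=\langle r,z\rangle+\langle r,g_w\rangle,\qquad\langle r,z\rangle\ge\|z\|-\delta.$$
So (8) gives $\mathbb E\|z\|\le3K\delta+\delta+\lambda/4\le4K\delta$. This proves Proposition 2.

For Theorem 1, present an unserved teacher for as long as one exists. Every such round appends a feature, so the process ends with fewer than $N$ features. ∎

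### A.4 Proof of Theorem 2

Consider first the 0/1 rule. On $m$ points, the predictions of $\arg\max g_w$ are determined by the signs of at most $mK^2$ linear forms in $w$. There are at most $(2mK^2+1)^D$ such sign patterns. The usual symmetrization bound shows that the expected noisy excess risk of $\hat h$ within the linear class is at most $\xi$. By (2), its expected clean excess risk within that class is at most $\xi/\kappa'$. The class contains a $\tau$-approximation of each $f\in\mathcal F$, which gives the first claim.

For the convex rule, let
$$\theta_i=\mathbb E\langle\eta,\phi_i\rangle,\qquad\hat\theta_i=\frac1m\sum_t[\phi_i(X_t)]_{\widetilde Y_t}.$$
Because the coordinates of a feature sum to zero, $\mathbb E\hat\theta=\kappa'\theta$. Because they are bounded by $1$, $\mathbb E\|\hat\theta-\kappa'\theta\|\le\sqrt{D/m}$.

The vector $w_f$ representing $f$ is feasible for (4), and $\hat w$ maximizes $\langle w,\hat\theta\rangle$. Hence
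$$\kappa'\langle w_f-\hat w,\theta\rangle\le2W\|\hat\theta-\kappa'\theta\|.$$
Since $\|\eta(x)\|\le1$, we also have
$$R_\eta(\hat h)\le1-\tfrac1K-\langle\hat w,\theta\rangle+\tau,\qquad R_\eta(f)\ge1-\tfrac1K-\langle w_f,\theta\rangle-\tau.$$
Subtracting and taking expectations gives the first claim.

For the second claim, apply the first to the posterior $\widetilde\eta$ with strength $1$, and then use (1). ∎

### A.5 Proof of Corollary 1

Example 2 shows that the exponent is at most $2$. If it is smaller, then $\chi=2-2\gamma$ is admissible for some $\gamma\in(0,1]$. Choose $\alpha\ge1$ so that the sample bound is at most $\kappa^{-\alpha}$ whenever $\kappa\le\delta/(2d)$. Then take $\kappa=(\delta/2d)^C$, with the constant $C$ so large that $\kappa\le\kappa_0$ and $K^2pS\le\kappa^{-2+\gamma}$. Theorem 1(b), with $\delta=\tau/(4K)$, supplies a representation of polynomial size and norm.

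Conversely, take such a representation with $\tau=\delta/4$. By Theorem 2, the probe is agnostically $\delta$-immune at any strength $\kappa$ with $m=\lceil16W^2D/(\delta\kappa)^2\rceil$ examples. It uses the labels only through $\hat\theta$. Round each summand of $\hat\theta$ to $\pm1$ without bias, using the free coins. The proof in A.4 is unchanged, and the state now consists of $D$ counters. Thus $p=1$ and $S=D\lceil\log_2(m+1)\rceil$, so the exponent is $0$. ∎

### A.6 Proof of Proposition 1

We use a standard counting argument. Both it and the class in (iii) follow Alon et al. (2016).

Fix $T$ positions in an $M\times M$ array. The entries of a matrix of rank at most $D$ are quadratics in $2MD$ variables. By Warren's (1968) bound, when $2MD\le T$ they have at most $(CT/(2MD))^{2MD}$ sign patterns on these positions, zeros included. This is below $e^{T/8}$ if $D\le cT/M$, for a small absolute constant $c$. A random binary filling is within distance $T/4$ of a given pattern with probability at most $e^{-T/8}$. So some filling, which we call *hard*, differs in more than $T/4$ positions from every thresholded matrix of rank at most $cT/M$. For $K=2$, linear classifiers on $D$ shared features form a thresholded matrix of rank at most $D$.

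(i) Let $d=\lceil\log^2(1/\kappa)\rceil$. Take $\mathcal F$ to be the rows of a hard filling of the full $2^d\times2^d$ array, with $P_X$ uniform on the columns. Separation up to $1/4$ needs more than $c2^d$ features. Since $|\mathcal F|\le2^d$, storing $O(d/\kappa^2)$ labels and running NI-ERM is agnostically $\delta$-immune.

(ii) Give the columns in (i) total mass $1/2$. Add $d$ points of mass $1/(2d)$ each, on which every row spells its own index in binary. Separation up to $1/8$ still needs more than $c2^d$ features. By Bernstein's inequality, majority votes at the new points recover the index with probability $1-\delta$ from $n=O(d\log d/\kappa^2)$ examples. The votes use $O(d\log n)$ bits.

(iii) Take a hard filling of the point–line incidences of a projective plane of order $q$. Here $T/M=q+1$. For each line, define a function that follows the filling on the line and equals $2$ elsewhere. A list that works under the uniform law on every line must have more than $c(q+1)$ features.

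Two points lie on only one line, so this class has VC dimension at most $2$. By Haussler's (1995) packing bound, it has a $\delta/2$-cover of size $O(\delta^{-2})$ under every $P_X$. Keep one error counter for each member of the cover and output the best member. By (2), this learner is agnostically $\delta$-immune with $n=O(\kappa^{-2})$ and $S=O(\log(1/\kappa))$. ∎
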